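# Fewer than three conditional non-anticipativity constraints per variable suffice when decision variables are numerous

Claude

*Autonomous unpublished manuscript*

**Abstract** When the decisions in a multistage stochastic program determine when its uncertain parameters are observed, non-anticipativity is imposed by conditional constraints. Boland, Dumitrescu, Froyland and Kalinowski determined the least number, $g$, of scenario pairs on which these must be stated. A stage with $N$ scenarios and $L$ decision variables per scenario then has $gL$ conditional equations, and $g$ can be $N(N-1)/2$. We ask how far this count can be lowered for continuous decisions, if arbitrary linear equations and conditions are allowed. Without auxiliary variables it cannot be lowered from the third stage on, provided that scenarios are differentiated exactly and observation is unrestricted. With auxiliary variables, fewer than $\mathrm{e}(N-1)L$ conditional equations suffice for every scenario set, where $\mathrm{e}=2.718\ldots$, once $L$ is sufficiently large. The construction encodes the decisions in blocks, which may be exponentially long. No mixed-integer linear formulation achieves a constant below 2 in general, even for cross products of binary parameters. If all admissible policies produce the same number of information classes, then 2 is the best constant as $L\to\infty$.

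**Keywords** Multistage stochastic programming · Endogenous uncertainty · Non-anticipativity · Formulation size

## 1 Introduction

A multistage stochastic program must ensure that each decision uses only the information available when it is taken. If information arrives on a fixed schedule, this is cheap: with $N$ scenarios, the copies of a decision variable are tied together by at most $N-1$ equations. Under *endogenous observation of uncertainty*, the schedule is itself a decision. The non-anticipativity constraints (NACs) must then be switched on and off by binary variables, and the natural model has one for every decision variable and every pair of scenarios.

Much work has gone into shortening the list of pairs. Goel and Grossmann [10] and Gupta and Grossmann [12] treated scenario sets that are cross products, and Colvin and Maravelias [7] used the structure of clinical trials. Boland et al. [5] settled the question for arbitrary scenario sets. They showed that the sufficient sets of pairs are the *generators*, and that a greedy algorithm finds a generator of minimum cardinality, $g$. Related reductions are given by Hooshmand and MirHassani [13], Apap and Grossmann [1] and Christian et al. [6]. Even the minimum can be large: $g=\frac12N\log_2N$ for a cross product of binary parameters, and $g=\binom N2$ in the worst case.

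These reductions repeat the chosen constraints for each of the $L$ decision variables of a stage. In applications such as open pit mine scheduling [4], $L$ is much larger than $N$. It is therefore natural to ask whether $gL$ constraints are really needed. Auxiliary variables arranged in a permutation network [3], in the manner of Goemans' formulation of the permutahedron [11], give $O(N\log N)$ constraints for each decision variable. A counting argument (Remark 4) shows that, in the worst case, no method treating the variables one at a time can improve on that order.

In other fields, many copies of a task are known to be cheaper together than separately. Potechin [16] showed this for branching programs, and Applebaum and Arkis [2] for conditional disclosure of secrets and secret sharing. Their device of indexing the copies by functions of the input suggested the construction in Sect. 5. Determinants and exterior powers, which are our main tools, are used to design storage codes by Elyasi and Mohajer [9] and Duursma et al. [8]. We know of no earlier use of these ideas for NACs.

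Our main result is that, for every scenario set and all sufficiently large $L$, fewer than $\mathrm{e}(N-1)L$ conditional equations suffice (Theorem 2). This is less than three times the count for a fixed schedule. The constant improves to 2 when the number of information classes does not depend on the policy, and to $1+o(1)$ when that number is always $o(N)$ (Theorem 3). We also prove two lower bounds for continuous decisions. Under exact differentiation and unrestricted observation, the count $gL$ of [5] is optimal from the third stage on if auxiliary variables are excluded (Theorem 1). If they are allowed, large binary cross products still need $(2-o(1))NL$ conditional equations (Theorem 4). The lower bounds extend to the number of inequalities in mixed-integer linear formulations.

These results concern the number of constraints. Our unconditional equations are dense within each block, the constant $\mathrm{e}$ requires very long blocks, and we make no claim about the strength of the linear relaxation. For general scenario sets, the gap between 2 and $\mathrm{e}$ remains open.

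## 2 A generic model of conditional constraints

We work in the setting of [5]. There is a finite set $\mathcal I$ of sources of uncertainty and a set $\mathcal S$ of $N\ge2$ scenarios. Source $i$ has value $\theta^s_i$ in scenario $s$. Each pair of distinct scenarios has a nonempty *differentiator set* $\mathcal D(r,s)=\mathcal D(s,r)\subseteq\mathcal I$. We call differentiation *exact* if $\mathcal D(r,s)=\{i:\theta^r_i\ne\theta^s_i\}$. Our upper bounds do not require this.

A *pattern* is a vector $\beta\in\{0,1\}^{\mathcal S\times\mathcal I}$, where $\beta^s_i=1$ means that $i$ has been observed in scenario $s$. A pair $\{r,s\}$ is *active* under $\beta$ if $\sum_{i\in\mathcal D(r,s)}\beta^\sigma_i=0$ for $\sigma=r$ or $\sigma=s$. A *policy* is a sequence of patterns $0=\beta_1\le\beta_2\le\cdots$ such that $\beta^r_{t+1}=\beta^s_{t+1}$ whenever $\{r,s\}$ is active under $\beta_t$.

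Let $\mathcal B_t$ be the set of patterns that occur at stage $t$ of some policy. We fix a stage and a nonempty set $\mathcal B\subseteq\mathcal B_t$ of admissible patterns. The choice $\mathcal B=\mathcal B_t$ corresponds to unrestricted observation. The constraints on the observation variables themselves can be imposed as in [5], and their number does not depend on $L$.

The *classes* of $\beta$ are the connected components of the graph of active pairs on $\mathcal S$. Let $c(\beta)$ be their number, and put

$$V(\beta)=\{x\in\mathbb R^{\mathcal S}: x\text{ is constant on each class of }\beta\},$$

so that $\dim V(\beta)=c(\beta)$. The decisions of the stage form a vector $\phi=(\phi_1,\dots,\phi_L)\in(\mathbb R^{\mathcal S})^L$, and $\phi^s\in\mathbb R^L$ denotes the decisions in scenario $s$. Non-anticipativity is the requirement $\phi\in V(\beta)^L$.

A set $\mathcal G$ of pairs is a *generator* [5] if any two scenarios $r,s$ are joined by a path in $\mathcal G$ whose edges all have differentiator sets contained in $\mathcal D(r,s)$. We write $g$ for the minimum cardinality of a generator.

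*Remark 1* For $\beta\in\mathcal B_t$, the components formed by the active edges of a generator are the classes of $\beta$. This is the sufficiency result of [5], and we recall the argument. A pair that is active at stage $t>1$ was active at stage $t-1$, so every active pair $\{r,s\}$ has $\beta^r=\beta^s$. Let $r=v_0,\dots,v_k=s$ be the path that the generator provides for such a pair. If $\beta^{v_j}=\beta^r$, then $\{v_j,v_{j+1}\}$ is active, and hence $\beta^{v_{j+1}}=\beta^r$. By induction, the whole path is active.

**Example** *Pooled testing* Exactly one of $N$ items is defective, where $N\ge4$ is even, and a scenario specifies which one. For each pair of items there is a test that reports whether the pair contains the defective item. Thus $\mathcal D(r,s)$ consists of the $2(N-2)$ tests containing exactly one of $r$ and $s$. One such set contains another only if the two scenario pairs are equal or complementary, so $g=\binom N2$. If the tests in a perfect matching are performed, the classes are the pairs of that matching.

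We now allow any linear equation to be switched on by any condition on the pattern. The resulting notion is a variant of a span program [14].

**Definition 1** A *conditional system* for $L$ decisions consists of a vector $y$ of real auxiliary variables, homogeneous linear equations in $(\phi,y)$, called *unconditional*, linear forms $f_1,\dots,f_m$ in $(\phi,y)$, and sets $H(\beta)\subseteq[m]=\{1,\dots,m\}$ for $\beta\in\mathcal B$. For every $\beta\in\mathcal B$, we require that $\phi\in V(\beta)^L$ if and only if some $y$ satisfies the unconditional equations and

$$f_j(\phi,y)=0,\qquad\forall j\in H(\beta).$$

The *size* of the system is the number $m$ of conditional equations. The minimum size is denoted by $\kappa(L)$.

Remark 1 gives $\kappa(L)\le gL$. The function $\kappa$ is nondecreasing, since surplus decisions can be regarded as auxiliary. It is also subadditive, so

$$\kappa^*:=\lim_{L\to\infty}\frac{\kappa(L)}L=\inf_{L\ge1}\frac{\kappa(L)}L. \tag{1}$$

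The size also controls the total numbers of rows and columns. Indeed, the vectors $(\phi,f_1,\dots,f_m)$ permitted by the unconditional equations form a subspace of $\mathbb R^{NL+m}$. Hence $m$ auxiliary variables and $NL+m$ unconditional equations are always enough.

To connect Definition 1 with integer programming, consider a finite system of linear equations and inequalities in $\beta$, $\phi$, and auxiliary continuous and integer variables. We call it a *formulation* if, for all $\beta\in\mathcal B$ and $\phi\in[0,1]^{NL}$, it is feasible exactly when $\phi\in V(\beta)^L$. The following is proved in the appendix.

**Proposition 1** *(a) A formulation with $m$ inequalities yields a conditional system of size $m$. If the formulation has no auxiliary continuous variables, the system has no auxiliary variables.*

*(b) For fixed $\mathcal S$ and $\mathcal B$, there are formulations with no auxiliary integer variables and $(\kappa^*+o(1))L$ inequalities as $L\to\infty$.*

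Thus $\kappa^*$ is also the least number of inequalities per component of $\phi$, in the limit, over all mixed-integer linear formulations.

## 3 Generator sets are optimal without auxiliary variables

The minimality result of [5] compares sets of scenario pairs. We first extend it to equations that involve many scenarios and many decisions at once.

**Theorem 1** *Suppose that differentiation is exact and $\mathcal B=\mathcal B_t$ with $t\ge3$. Then the minimum size of a conditional system without auxiliary variables is $gL$.*

*Proof* Only the lower bound remains to be shown. A *cell* is a set of the form

$$C=\{r\in\mathcal S:\theta^r_i=\theta^s_i\ \ \forall i\in O\},\qquad s\in\mathcal S,\ O\subseteq\mathcal I.$$

The set $\mathcal S$ is a cell, and so is any nonempty intersection of cells. Join two scenarios of $C$ if they lie in a common cell properly contained in $C$. Let $k_C$ be the number of components of the resulting graph on $C$.

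For every cell $C$, choose $k_C-1$ pairs in $C$ that connect these components. By induction on $|C|$, each cell is connected by chosen pairs lying inside it. Given $r\neq s$, take the cell containing them with $O=\mathcal I\setminus\mathcal D(r,s)$. Every pair in it has differentiator set contained in $\mathcal D(r,s)$. The chosen pairs therefore form a generator, and

$$g\le\sum_C(k_C-1). \tag{2}$$

Now consider a conditional system without auxiliary variables. Its unconditional equations are trivial, since all classes are singletons when everything has been observed. For a nonzero form $f$, let $C(f)$ be the smallest cell containing all scenarios that occur in $f$.

Fix a cell $C$, defined by $O$. Observe $O$ in every scenario, and at the next stage observe all remaining sources in the scenarios outside $C$. This gives a pattern $\beta\in\mathcal B_3\subseteq\mathcal B_t$ whose classes are $C$ and singletons. The forms $f_j$ with $j\in H(\beta)$ must span the annihilator $U$ of $V(\beta)^L$. This space consists of the forms supported on $C$ in which the coefficients of each $\phi_l$ sum to zero.

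Map a form in $U$ to its coefficient sums, one for each $l$ and each of the $k_C$ components. This map has rank $(k_C-1)L$. It sends to zero every nonzero $f\in U$ with $C(f)\ne C$, because such a form is supported on a single component. Hence at least $(k_C-1)L$ of the forms $f_j$ have $C(f_j)=C$. Summing over cells and using (2) gives $m\ge gL$. □

By Proposition 1, under the same assumptions every formulation without auxiliary continuous variables has at least $gL$ inequalities.

## 4 Joint encoding needs fewer than $\mathrm{e}$ constraints per variable

### 4.1 A determinantal system

We describe the construction for a connected graph with $n+1\ge2$ vertices and edge set $E$, where $|E|=g$. Orient the edges arbitrarily. For a vector $x$ on the vertices and an edge $\alpha=(r,s)$, put $(\delta x)_\alpha=x^r-x^s$. Let $K$ be the $(g-n)\times g$ matrix whose rows are the signed incidence vectors of the fundamental cycles of a spanning tree. Its rows are linearly independent circulations, and $K\delta x=0$ for all $x$.

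Fix an integer $p$ with $1\le p\le g-n+1$. We treat a block of $\binom{g-n}{p-1}$ decisions $\phi_J$, indexed by the $(p-1)$-subsets $J$ of $[g-n]$. There is one auxiliary variable $y_Z$ for each $p$-subset $Z$ of $E$.

Let $R_{\alpha,J}$ be the $p\times g$ matrix whose first row is the unit vector of $\alpha$, and whose remaining rows form the submatrix $K_J$ of $K$ with row set $J$. Write $R_{\alpha,J}[Z]$ for its restriction to the columns in $Z$. Rows and columns are always taken in a fixed order. The unconditional equations are

$$(\delta\phi_J)_\alpha=\sum_{Z}\det R_{\alpha,J}[Z]\;y_Z,\qquad\forall\alpha\in E,\ \forall J. \tag{3}$$

**Lemma 1** *Let $F\subseteq E$ be a forest. Then $\phi^r=\phi^s$ for all $\{r,s\}\in F$ if and only if (3) has a solution $y$ with*

$$y_Z=0\quad\text{whenever }Z\cap F\ne\emptyset. \tag{4}$$

*Proof* The determinant in (3) is zero unless $\alpha\in Z$. So (3) and (4) imply $(\delta\phi_J)_\alpha=0$ for all $\alpha\in F$ and all $J$.

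Conversely, suppose that every $w_J:=\delta\phi_J$ vanishes on $F$. The columns of $K$ outside $F$ span $\mathbb R^{g-n}$. Otherwise a nontrivial combination of the rows would be a nonzero circulation supported on the forest $F$. We can therefore choose vectors $u_1,\dots,u_{g-n}\in\mathbb R^E$ that vanish on $F$ and for which $Ku_j$ is the $j$th unit vector.

Let $U_J$ be the matrix with columns $u_j$, $j\in J$, and let $P_J=(w_J\ \ U_J)$, a $g\times p$ matrix. Write $P_J[Z]$ for its restriction to the rows in $Z$, and define

$$y_Z=\sum_{J'}\det P_{J'}[Z].$$

The rows of each $P_{J'}$ indexed by $F$ are zero, so (4) holds. By the Cauchy–Binet formula and $K_Jw_{J'}=0$, the right-hand side of (3) equals

$$\sum_{J'}\det(R_{\alpha,J}P_{J'})=\sum_{J'}\det\begin{pmatrix}(w_{J'})_\alpha&*\\0&K_JU_{J'}\end{pmatrix}.$$

The matrix $K_JU_{J'}$ is the identity if $J'=J$, and has a zero row otherwise. The sum is therefore $(w_J)_\alpha$, as required. □

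For $p=1$, this is the usual system with one NAC per edge. For larger $p$, a single equation $y_Z=0$ serves $p$ different edges. The next lemma measures the gain.

**Lemma 2** *Let $g\ge n\ge1$ and $p=\lfloor g/n\rfloor$. Then $1\le p\le g-n+1$ and*

$$\binom gp<\mathrm{e}\,n\binom{g-n}{p-1}.$$

*Proof* The inequality $g/n\le g-n+1$ is equivalent to $(n-1)(g-n)\ge0$. Put $\varepsilon=n/g$, so that $1/(p+1)<\varepsilon\le1/p$. For $1\le i<p$ we have $g-i\ge g(n-1)/n$, and hence $(n-1)/(g-i)\le\varepsilon$. Therefore

$$\frac{n\binom{g-n}{p-1}}{\binom gp}=p\varepsilon\prod_{i=1}^{p-1}\Bigl(1-\frac{n-1}{g-i}\Bigr)\ge p\varepsilon(1-\varepsilon)^{p-1}\ge\Bigl(\frac p{p+1}\Bigr)^p>\frac1{\mathrm{e}}.$$

The second inequality holds because $\varepsilon(1-\varepsilon)^{p-1}$ is increasing on $[0,1/p]$. □

**Theorem 2** *For arbitrary scenarios, differentiator sets and admissible patterns, and every integer $p$ with $1\le p\le g-N+2$,*

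$$\kappa\left(\binom{g-N+1}{p-1}\right)\le\binom gp.$$

*Consequently $\kappa^*<\mathrm{e}(N-1)$, and $\kappa(L)<\mathrm{e}(N-1)L$ for all sufficiently large $L$.*

*Proof* A minimum generator is a connected graph on $\mathcal S$, so the construction applies with $n=N-1$. For each $\beta\in\mathcal B$, choose a maximal forest $F(\beta)$ among the active edges of the generator. By Remark 1, its components are the classes of $\beta$. Impose (3) unconditionally, and impose $y_Z=0$ when $Z$ meets $F(\beta)$. By Lemma 1, this is a conditional system of size $\binom gp$. The remaining statements follow from Lemma 2 and (1). □

*Remark 2* The fundamental cycle matrix $K$ is totally unimodular (see [17]), so all coefficients in (3) are $0$ or $\pm1$. The conditions are also explicit, since $F(\beta)$ can be chosen greedily.

We illustrate the theorem on the pooled testing example with $N=10$ and $g=45$.

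| $p$ | Decisions per block | Generator NACs | Conditional equations in Theorem 2 | Per decision |
|---|---|---|---|---|
| 1 | 1 | 45 | 45 | 45.0 |
| 2 | 36 | 1,620 | 990 | 27.5 |
| 3 | 630 | 28,350 | 14,190 | 22.5 |
| 4 | 7,140 | 321,300 | 148,995 | 20.9 |

### 4.2 Shorter blocks

The block length for $p=\lfloor g/(N-1)\rfloor$ is at most $g^{p-1}$. This is $N^{O(\log N)}$ for a binary cross product, and $N^{O(N)}$ in general. Applying Lemma 1 to small parts of a permutation network gives a bound for shorter decision vectors. The proof is in the appendix.

**Proposition 2** *For arbitrary scenarios, differentiator sets and admissible patterns, and all $L\ge16$,*

$$\kappa(L)=O\left(NL\Bigl(1+\frac{\log N}{\log\log L}\Bigr)\right),$$

*where the implied constant is absolute.*

In particular, $\kappa(L)=o(LN\log N)$ whenever $N$ and $L$ both tend to infinity. For every fixed $\varepsilon>0$, we have $\kappa(L)=O(NL)$ once $L\ge\exp(N^\varepsilon)$.

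## 5 A smaller constant when the number of classes varies little

Let $c_{\min}$ and $c_{\max}$ be the least and greatest values of $c(\beta)$ over $\beta\in\mathcal B$. They coincide, for example, in a cross product of parameters with equally many realizations, if a fixed number of sources is observed at each stage.

**Theorem 3** *For arbitrary scenarios, differentiator sets and admissible patterns,*

$$\kappa^*\le\Bigl(\sqrt{c_{\max}-1}+\sqrt{N-c_{\min}}\Bigr)^2.$$

*In particular, $\kappa^*\le2(N-1)$ if $c_{\min}=c_{\max}$, and $\kappa^*\le(1+o(1))N$ if $c_{\max}=o(N)$.*

*Proof* Put $d=c_{\max}-1$ and $k=N-c_{\min}$. Taking differences from one fixed scenario turns the requirement $x\in V(\beta)$ into membership of a subspace of $\mathbb R^{N-1}$ of dimension $c(\beta)-1$. Append $c_{\max}-c_{\min}$ auxiliary coordinates. Under $\beta$, leave the first $c_{\max}-c(\beta)$ of them free and require the others to be zero. We obtain finitely many subspaces of $\mathbb R^{d+k}$, all of dimension $d$.

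These subspaces have a common complement. After a fixed change of coordinates, they can therefore be listed as

$$\{(u,v)\in\mathbb R^d\times\mathbb R^k: v=A_au\},\qquad a\in[q].$$

Repetitions are allowed, so $q$ may be as large as we wish. We assign to each pattern one index $a$ of its subspace. It suffices to build a system that imposes $v=A_au$ on every decision of a block when the index is $a$.

An *array of order $j$* is a family $w=(w_J)$ of vectors, indexed by the $j$-subsets of $[q]$. Matrices act on arrays entry by entry. Define an operator $E_a$, raising the order by one, by

$$(E_aw)_J=\begin{cases}(-1)^{|\{b\in J\,:\,b<a\}|}\,w_{J\setminus\{a\}}&\text{if }a\in J,\\0&\text{otherwise.}\end{cases}$$

This is exterior multiplication, and $E_aE_b=-E_bE_a$ for all $a,b$. Put

$$\partial=\sum_{a}E_a,\qquad\mathcal A=\sum_aA_aE_a,$$

so that $\partial^2=0$. Call an array *$a$-free* if its entries vanish on all sets containing $a$. Three facts follow directly from the definition.

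1. For $b\ne a$, the operator $E_b$ maps $a$-free arrays to $a$-free arrays.
2. If $w$ and $E_aw$ are both $a$-free, then $w=0$.
3. Every array of positive order has the form $w+E_ax$ with $w$ and $x$ both $a$-free.

Fix $p$ with $1\le p<q$. A block of $\binom qp$ decisions gives arrays $u$ and $v$ of order $p$. Introduce an auxiliary array $x$ of order $p-1$ with entries in $\mathbb R^d$. When the index is $a$, require the four arrays

$$x,\qquad f_1=u-\partial x,\qquad f_2=v-\mathcal Ax,\qquad f_3=\partial v-\mathcal Af_1 \tag{5}$$

to be $a$-free. Each scalar entry of these arrays is a fixed linear form, and counts as one conditional equation.

We claim that a suitable $x$ exists if and only if $v=A_au$. Put

$$v'=v-A_au,\qquad\mathcal A'=\mathcal A-A_a\partial=\sum_{b\ne a}(A_b-A_a)E_b.$$

By fact 1, $\mathcal A'$ preserves $a$-free arrays. Using $\partial f_1=\partial u$, we obtain

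$$f_2=v'+A_af_1-\mathcal A'x,\qquad f_3=\partial v'-\mathcal A'f_1. \tag{6}$$

Suppose the arrays in (5) are $a$-free. By (6), so are $v'$ and $\partial v'$. Then $E_av'$ is $a$-free by fact 1, and $v'=0$ by fact 2.

Conversely, suppose $v'=0$, and write $u=w+E_ax$ as in fact 3. Then $x$ and $f_1=w-\sum_{b\ne a}E_bx$ are $a$-free. By (6), so are $f_2$ and $f_3$. This proves the claim.

The system has size $d\binom q{p-1}+(d+k)\binom qp+k\binom q{p+1}$. Hence

$$\kappa^*\le d+k+\frac{dp}{q-p+1}+\frac{k(q-p)}{p+1}.$$

For any $\xi>0$, let $q\to\infty$ with $p/(q-p)\to\xi$. This gives $\kappa^*\le d+k+d\xi+k/\xi$, and the infimum over $\xi$ is $(\sqrt d+\sqrt k)^2$. If $c_{\min}=c_{\max}$, this is at most $2(d+k)=2(N-1)$. □

*Remark 3* The bound $(1+o(1))N$ cannot be improved in general. Suppose that $0\in\mathcal B$ and that every scenario is a singleton class of some admissible pattern. The spaces $V(\beta)$ then span $\mathbb R^{\mathcal S}$, so the unconditional equations permit every $\phi$. Since $V(0)^L$ has codimension $(N-1)L$, we get $\kappa(L)\ge(N-1)L$.

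For an instance, take the cross product of $\mu$ binary parameters, and admit the patterns in $\mathcal B_{\mu+1}$ with at most $\mu+1$ classes. A scenario $s$ is isolated by observing the sources in order until an outcome differs from that of $s$. In this instance $\kappa^*=(1+o(1))N$.

## 6 A factor of two is necessary for cross product scenario sets

We now show that no encoding reaches the fixed-schedule count in general. The reason is that very different partitions need very different sets of equations. We combine this with the averaging argument behind Plotkin's bound for binary codes [15].

**Lemma 3** *Let $V_1,\dots,V_q$ be the spaces of $q$ admissible patterns. Then*

$$\kappa(L)\ge\frac{4L}{q^2}\sum_{a\ne b}\bigl(\dim V_b-\dim(V_a\cap V_b)\bigr),$$

*where the sum is over ordered pairs.*

*Proof* Take a conditional system of size $m$. Let $H_a\subseteq[m]$ index the equations imposed under the $a$th pattern. The solution space for pattern $b$ projects onto $V_b^L$. Adding the equations in $H_a\setminus H_b$ lowers the dimension of this projection by at most $|H_a\setminus H_b|$, and the new projection lies in $(V_a\cap V_b)^L$. Thus

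$$|H_a\setminus H_b|\ge L\bigl(\dim V_b-\dim(V_a\cap V_b)\bigr).$$

An index belonging to exactly $i$ of the sets $H_a$ is counted $i(q-i)\le q^2/4$ times in $\sum_{a\ne b}|H_a\setminus H_b|$. Summing the displayed inequalities proves the lemma. □

Let $\mathcal S=\{0,1\}^\mu$, with $\theta^s_i=s_i$ and exact differentiation. Here $N=2^\mu$ and $g=\mu N/2$ [5,12]. Let $\mathcal B^{\mathrm{one}}$ be the set of stage-$\mu$ patterns of policies that observe exactly one new source per stage in every scenario. Each such pattern leaves one source unobserved in each scenario, and so has $N/2$ classes.

**Theorem 4** *Let $\mathcal S=\{0,1\}^\mu$ with exact differentiation, and suppose $q=\lfloor\mu^{1/4}\rfloor\ge3$. If $\mathcal B=\mathcal B_t$ with $t\ge3$, or $\mathcal B=\mathcal B^{\mathrm{one}}$, then for every $L\ge1$,*

$$\kappa(L)\ge\Bigl(2-\frac6q\Bigr)NL.$$

*Proof* Choose disjoint sets $I_1,\dots,I_q\subseteq\mathcal I$, each of cardinality $q^3$. For $a\in[q]$, let $j_a:\{0,1\}^{\mathcal I\setminus I_a}\to I_a$ be a function. Consider the policy that first observes all sources outside $I_a$, evaluates $j_a$ on the outcome, and then observes all sources in $I_a$ except the one selected. This can be done in two steps, or one source at a time. Its final pattern is therefore admissible in both cases of the theorem.

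The classes of this pattern form a perfect matching $M_a$ of $\mathcal S$, in which a scenario is matched by flipping the selected coordinate. Thus $\dim V_a=N/2$, and $\dim(V_a\cap V_b)$ is the number of components of $M_a\cup M_b$.

Choose all values of all the functions independently and uniformly. Fix $a\ne b$ and a scenario $s$. Walk from $s$ for $2q$ steps, using $M_a$ and $M_b$ alternately. As long as the flipped coordinates are distinct, every step evaluates its function at a new argument. Indeed, between any two uses of $j_a$ some coordinate in $I_b$ has been flipped and not flipped back, and the same holds with $a$ and $b$ exchanged. The probability that some coordinate is flipped twice is therefore at most

$$2\sum_{i=0}^{q-1}\frac i{q^3}<\frac1q.$$

If no coordinate is flipped twice, the component $C_s$ containing $s$ has more than $2q$ scenarios. It always has at least two. Hence

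$$\mathbb E\dim(V_a\cap V_b)=\sum_{s\in\mathcal S}\mathbb E\frac1{|C_s|}\le N\Bigl(\frac1{2q}+\frac12\cdot\frac1q\Bigr)=\frac Nq.$$

For some choice of the functions, the average of $\dim(V_a\cap V_b)$ over $a\ne b$ is thus at most $N/q$. Lemma 3 now gives

$$\kappa(L)\ge\frac{4L}{q^2}\,q(q-1)\Bigl(\frac N2-\frac Nq\Bigr)\ge\Bigl(2-\frac6q\Bigr)NL.\qquad\square$$

Combining Theorems 2, 3 and 4 gives the following.

**Corollary 1** *The supremum of $\kappa^*/(N-1)$ over all instances lies between $2$ and $\mathrm{e}$. Over instances with $c_{\min}=c_{\max}$, it equals $2$. For the binary cross product with $\mathcal B=\mathcal B^{\mathrm{one}}$, we have $\kappa^*=(2-o(1))N$ as $\mu\to\infty$.*

The factor of two appears at much smaller sizes in the pooled testing example, with $\mathcal B=\mathcal B_t$ and $t\ge2$. Let $N=2q$ with $q$ prime, and identify the items with $\{1,2\}\times\mathbb Z_q$. For $a\in\mathbb Z_q$, match $(1,i)$ with $(2,i+a)$. The union of any two of these matchings is connected, so Lemma 3 gives $\kappa^*\ge4(q-1)^2/q>2N-8$. For $N=10$, this and the table in Sect. 4 place $\kappa^*$ between $12.8$ and $20.9$, whereas $g=45$.

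*Remark 4* The same example shows that Theorem 2 needs $L$ to grow with $N$. The argument is like the face count in [11]. Different partitions require different sets $H(\beta)$, and there are at least $(N/2)!$ perfect matchings. Hence $\kappa(L)\ge\log_2\bigl((N/2)!\bigr)=\Omega(N\log N)$ for every $L$. A separate system for each decision therefore has total size $\Omega(LN\log N)$, and size $O(NL)$ is possible only if $L=\Omega(\log N)$.

## 7 Conclusions

For continuous decisions, and under the assumptions of Theorem 1, minimum generators give the smallest conditional systems in the original variables. With auxiliary variables and sufficiently many decisions, every scenario set can be handled with fewer than $\mathrm{e}$ conditional equations per scenario and decision. The constant cannot be reduced below 2, which is the exact worst-case value when the number of classes is fixed. It remains open whether 2 is attainable for all instances, and whether a bounded constant is attainable with blocks of length polynomial in $N$.

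## Appendix

*Proof of Proposition 1* (a) Let $y$ and $z$ be the auxiliary continuous and integer variables, and fix $\beta\in\mathcal B$. For each integer vector $z$, let $Q_z$ be the polyhedron of feasible $(\phi,y)$, and let $P_z$ be its projection onto $\phi$. With $\Omega=(0,1)^{NL}$, we have

$$V(\beta)^L\cap\Omega=\bigcup_z(P_z\cap\Omega).$$

The left-hand side is nonempty and relatively open in $V(\beta)^L$, and the union is countable. So for some $z$, the affine hull of $P_z\cap\Omega$ is $V(\beta)^L$. Since $P_z$ is convex and meets the open set $\Omega$, the affine hull of $P_z$ is also $V(\beta)^L$.

Let $H(\beta)$ index the inequalities that hold with equality throughout this $Q_z$. Together with the equations of the formulation, they define the affine hull of $Q_z$ [17]. Deleting their constant terms and their terms in $\beta$ and $z$ gives the parallel linear space, which projects onto $V(\beta)^L$. We therefore take $f_j$ to be the $(\phi,y)$-part of the $j$th inequality, and use the $(\phi,y)$-parts of the equations as unconditional equations. These forms do not depend on $\beta$, so they constitute a conditional system.

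(b) Take a conditional system of size $m$ for $\ell$ decisions. For each $\beta$, a feasible $y$ can be chosen as a linear function of $\phi\in V(\beta)^\ell$. As $\mathcal B$ is finite, there is a constant $M$ with $|f_j|\le M$ for all these choices when $\phi$ lies in the unit cube.

Introduce continuous variables $\nu_\gamma\ge0$ for $\gamma\in\mathcal B$, with $\sum_\gamma\nu_\gamma=1$ and $\sum_\gamma\nu_\gamma\gamma=\beta$. Since $\beta$ is a vertex of the unit cube, these constraints force $\nu_\beta=1$. Thus $\zeta_j=\sum_{\gamma:\,j\notin H(\gamma)}\nu_\gamma$ is $0$ if $j\in H(\beta)$, and $1$ otherwise.

Split the $L$ decisions into $R=\lceil L/\ell\rceil$ blocks, padding the last with zeros. Give each block its own auxiliary variables and unconditional equations, and let $f_j^{(b)}$ be the $j$th form in block $b$. For every $j\in[m]$, impose

$$f_j^{(b)}\le M\zeta_j\quad\forall b\in[R],\qquad-\sum_{b=1}^Rf_j^{(b)}\le RM\zeta_j.$$

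If $\zeta_j=0$, these force every $f_j^{(b)}$ to vanish. If $\zeta_j=1$, they hold for the chosen values of $y$. We obtain a formulation with $m(R+1)+|\mathcal B|$ inequalities, which is $(m/\ell)L+O(1)$ as $L\to\infty$. By (1), $m/\ell$ can be taken arbitrarily close to $\kappa^*$. □

*Proof of Proposition 2* Let $b=\lceil\log_2N\rceil$. Add $2^b-N$ dummy scenarios, each forming a singleton class and carrying auxiliary variables, and identify the enlarged set with $\{0,1\}^b$. For each $\beta$, choose a permutation $\pi_\beta$ whose cycles are the classes. Non-anticipativity says that $\phi$ is invariant under $\pi_\beta$.

By the theorem of Beneš [3], every permutation of $\{0,1\}^b$ is a composition of $2b-1$ permutations, the $j$th of which alters only coordinate $\min\{j,2b-j\}$ of its argument. Put

$$h=\min\bigl\{b,\lfloor\tfrac12\log_2\log_2L\rfloor\bigr\}\ge1,\qquad k=2^h.$$

Merge the factors into $\lceil(2b-1)/h\rceil$ layers of at most $h$ consecutive factors. Each layer alters only coordinates in a fixed set of size $h$. It therefore acts separately on $2^b/k$ fixed groups of $k$ elements.

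Introduce an auxiliary copy of $\phi$ after each layer, and equate the last copy with $\phi$ unconditionally. It remains to require, in each group, that the output copy be the appropriate permutation of the input copy. This asks for equality along a perfect matching of the complete bipartite graph $K_{k,k}$, where the matching depends on $\beta$.

A matching is a forest, so Lemmas 1 and 2 apply with $n=2k-1$ and $k^2$ edges. They give blocks of length $\ell\le2^{k^2}\le L$, each with fewer than $2\mathrm{e}k\ell$ conditional equations. A group needs $\lceil L/\ell\rceil\le2L/\ell$ blocks, and hence fewer than $4\mathrm{e}kL$ conditional equations. Since $2^b<2N$, we obtain

$$\kappa(L)<8\mathrm{e}NL\Bigl\lceil\frac{2b-1}h\Bigr\rceil,$$

which is the stated bound. □
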